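\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\range}{\operatorname{range}}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\title{Minimal Independence Assumptions for Gaussian DAG Models
and the Characterization of Wishart Priors without Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Geiger and Heckerman showed that a random positive-definite matrix $W$ of
order $n\ge3$ that has a density is Wishart if
$W_{11}-W_{12}W_{22}^{-1}W_{12}'$ is independent of $\{W_{12},W_{22}\}$ for
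every block partitioning. We determine exactly which families of
partitionings force this conclusion. In place of a density we assume only
that $W$ satisfies no nontrivial polynomial equation almost surely. Three
independence statements suffice for every $n\ge3$, and two never do.
Likewise, global parameter independence for three suitable complete DAG
models forces a normal-Wishart prior. When all partitionings are used, we
find every solution with no assumption on the distribution. In particular, a
solution of order $n\ge3$ that is not block diagonal is Wishart or constant.
\end{abstract}

\section{Introduction}

Bayesian selection among Gaussian Directed Acyclic Graphical (DAG) models
requires a parameter prior for every candidate graph. The standard
construction derives all these priors from one prior for the mean $\mu$ and
the precision matrix $W$ of a normal vector $(X_1,\ldots,X_n)$. It rests on
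{\em global parameter independence} (Spiegelhalter and Lauritzen, 1990): in
a complete DAG model, that is, for an ordering of the variables, the $n$
regressions of a variable on its predecessors have mutually independent
parameters.

This assumption can be written in matrix form. Let $A$ be a nonempty proper
subset of $[n]=\{1,\ldots,n\}$, and partition $\mu$ and $W$ so that the first
block is indexed by $A$. A prime denotes transposition. We say that $W$
{\em splits along} $A$ if
\begin{equation}\label{eq:split}
W_{11}-W_{12}W_{22}^{-1}W_{12}'\ \text{ is independent of }\
\{W_{12},W_{22}\}.
\end{equation}
The pair $(\mu,W)$ splits along $A$ if
$\{\mu_1,W_{11}-W_{12}W_{22}^{-1}W_{12}'\}$ is independent of
$\{\mu_2+W_{22}^{-1}W_{12}'\mu_1,W_{12},W_{22}\}$. Global parameter
independence for an ordering is equivalent to splitting along each of its
initial segments.

Geiger and Heckerman (1999, 2002) proved that, for $n\ge3$ and among
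distributions with a density, splitting along all $2^n-2$ sets characterizes
the Wishart and normal-Wishart distributions. They also characterized the
normal distribution of $\mu$ when $W$ is known and has no zero entry. Massam
and Weso{\l}owski (2006, Theorem 5.1) characterized the Wishart distribution
using three pairs of block partitionings, assuming a differentiable density.
Their tool is a converse of the matrix Matsumoto--Yor property for strictly
positive densities. Ko{\l}odziejek (2017, Section 6) weakened
differentiability to continuity. All these proofs solve a functional equation
for the density. Results without densities are known for the scalar
Matsumoto--Yor property (Letac and Weso{\l}owski, 2000) and for the linear
problem that arises when $W$ is known (Courtade, 2024, from whom we borrow
the word ``splits'').

We answer two questions left by this work: which of the independence
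statements are needed, and what the solutions are when there is no density.
Call $W$ {\em nondegenerate} if no nonzero polynomial in the entries
$w_{ij}$, $i\le j$, vanishes almost surely. This holds whenever $W$ has a
density, and also for many singular and discrete distributions. Call $W$
{\em irreducible} if there is no partitioning for which $W_{12}=0$ almost
surely. Two sets are {\em comparable} if one contains the other.

\medskip\noindent
{\bf Theorem} {\em Let $n\ge3$.
\begin{enumerate}
\item Let $\F$ be a family of nonempty proper subsets of $[n]$. Every
nondegenerate $W$ that splits along all members of $\F$ is Wishart if and
only if
\begin{itemize}
\item[\rm(C1)] every pair of indices is contained in some member of $\F$, and
\item[\rm(C2)] no nonempty proper subset of $[n]$ is comparable with every
member of $\F$.
\end{itemize}
\item An irreducible $W$, with an otherwise arbitrary distribution, splits
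along every set if and only if it is Wishart or constant.
\item Suppose that $W$ is nondegenerate and $(\mu,W)$ splits along a family
satisfying {\rm(C1)} and {\rm(C2)}, or that $W$ is irreducible and $(\mu,W)$
splits along every set. Then there are constants $\nu\in\R^n$ and
$\kappa\ge0$ such that
\begin{equation}\label{eq:mean}
\mu\text{ given }W\text{ is normal with mean }\nu
\text{ and covariance }\kappa W^{-1}.
\end{equation}
\end{enumerate}}

The three parts are proved in Theorems~\ref{thm:main}, \ref{thm:pair}
and~\ref{thm:all} and Corollary~\ref{cor:all}. Theorem~\ref{thm:all} also
lists the reducible and bivariate solutions. By part 1, three statements of
the form (\ref{eq:split}) suffice, as do three of the $n!$ orderings, and
neither number can be lowered (Corollary~\ref{cor:three}).

The idea of the proof is that splitting along coordinate sets forces
splitting along many other linear subspaces. Each such subspace constrains
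the posterior mean of $W^{-1}$, and together they make it an affine function
of the data. Section~2 develops these tools. Section~3 treats general
families of partitionings, Section~4 treats arbitrary priors, and Section~5
discusses the limits of the results.

\section{Splitting along Subspaces}

This section contains the lemmas used in both characterizations. We extend
splitting to subspaces (Section~2.1), derive new splittings from given ones
(Section~2.2), and recover a prior from its posterior means (Section~2.3).

\subsection{Definitions and Elementary Properties}

Throughout, $W$ is a random positive-definite symmetric matrix with
distribution $P$, and $\Sigma=W^{-1}$. A Wishart distribution is one with
density proportional to $|W|^\beta e^{-\tr(TW)}$ on the positive-definite
cone. This function is integrable exactly when $\beta>-1$ and the symmetric
matrix $T$ is positive definite. It is classical that a Wishart matrix splits
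along every set.

Write $\R^A$ for the span of the unit vectors $e_i$, $i\in A$, and
$W^A=(\Sigma_{AA})^{-1}$ for the Schur complement in (\ref{eq:split}). Unions
of disjoint index sets are written by juxtaposition. Put
\[
\theta_a=\Sigma_{aa},\qquad
\theta_{b|a}=\bigl(\Sigma_{ba}\Sigma_{aa}^{-1},\
\Sigma_{bb}-\Sigma_{ba}\Sigma_{aa}^{-1}\Sigma_{ab}\bigr).
\]
The regression parameter $\theta_{b|a}$ carries the same information as the
rows $b$ of $W^{ab}$. There are also one-to-one correspondences
$\theta_{ac}\leftrightarrow(\theta_c,\theta_{a|c})$ and
$\theta_{ab|c}\leftrightarrow(\theta_{a|c},\theta_{b|ac})$.

Let $L$ be a subspace of $\R^n$, and let the columns of $M$ and $N$ be bases
of $L$ and $L^\perp$. Define
\[
K_L=M(M'\Sigma M)^{-1}M',\qquad R_L=WN(N'WN)^{-1}N'W .
\]
Multiplying these matrices on both sides by $W^{-1/2}$ gives complementary
orthogonal projections, so $W=K_L+R_L$. We say that $W$ {\em splits along}
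$L$ if $K_L$ and $R_L$ are independent. Since $R_LN=WN$, this means that
$M'\Sigma M$ is independent of $WN$. For $L=\R^A$ it is condition
(\ref{eq:split}), and for $L=\{0\}$ or $\R^n$ it always holds. We use three
elementary facts.

{\em Change of basis.} Splitting is unaffected when $(\Sigma,L)$ is replaced
by $(G'\Sigma G,G^{-1}L)$ for a fixed invertible $G$. Any two subspaces can
therefore be taken to be coordinate subspaces.

{\em Marginalization.} Let $L\subseteq\R^A$. If $W$ splits along $L$, so does
$W^A$. The converse holds if $W$ splits along $A$. Both claims follow from
the correspondences above after a change of basis in $\R^A$.

{\em Updating.} Reweighting $P$ by a positive integrable function of the form
$f(K_L)g(R_L)$ neither creates nor destroys splitting along $L$. For positive
definite $S$ define the probability distribution
\[
P_S(dW)\propto |W|\,e^{-\tr(SW)}P(dW),
\]
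with expectation $E_S$ and covariance $\Cov_S$. We have $W=K_L+R_L$, and
$|W|$ is a constant multiple of $|N'WN|/|M'\Sigma M|$. Hence $P$ and $P_S$
split along the same subspaces. This is the familiar preservation of
parameter independence under sampling (Dawid and Lauritzen, 1993). Under
$P_S$ the matrix $W$ has an exponential moment. Moreover, $|W|\Sigma$ is a
polynomial in $W$, so $E_S[\|\Sigma\|e^{\epsilon\tr W}]<\infty$ for small
$\epsilon>0$. These bounds justify all differentiations under the integral
sign below.

\subsection{The Generation of New Splittings}

Our first lemma uses backward iteration of random affine maps, in the manner
of Vervaat (1979) and Bougerol and Picard (1992).

\begin{lemma}\label{lem:meet}
If $W$ splits along $L_1$ and $L_2$, then it splits along $L_1\cap L_2$.
\end{lemma}

\begin{pf}
We may take $L_1=\R^{ac}$ and $L_2=\R^{bc}$, with $a,b,c$ disjoint and $a,b$
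nonempty. By marginalization it suffices to show that $\theta_c$ is
independent of $\theta_{a|c}$.

Write $\theta_{a|c}=(B,\Gamma)$ and $\theta_{b|ac}=((G,H),\Delta)$, where $G$
and $H$ are the coefficients of $X_a$ and $X_c$. Then $\theta_{b|c}$ is the
image of $\theta_{a|c}$ under the map
\begin{equation}\label{eq:affine}
(B,\Gamma)\mapsto(GB+H,\ G\Gamma G'+\Delta).
\end{equation}
By splitting along $ac$, this random map is independent of
$(\theta_c,\theta_{a|c})$. Splitting along $bc$ gives a similar map in the
opposite direction. Compose independent copies of the two maps. The result is
a random map $\Phi$ of the form (\ref{eq:affine}), with $\Delta$ positive
definite, which is independent of $W$ and for which
$(\theta_c,\Phi(\theta_{a|c}))$ is distributed as $(\theta_c,\theta_{a|c})$.

Let $\Phi_k$, with coefficients $G_k,H_k,\Delta_k$, be copies of $\Phi$,
independent of each other and of $W$. Put $\Pi_0=I$ and
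$\Pi_k=G_1\cdots G_k$. Applying $\Phi_1\circ\cdots\circ\Phi_k$ shows that
$(\theta_c,B,\Gamma)$ is distributed as
\[
(\theta_c,\ \Pi_kB+C_k,\ \Pi_k\Gamma\Pi_k'+D_k),
\]
where $C_k=\sum_{j\le k}\Pi_{j-1}H_j$ and
$D_k=\sum_{j\le k}\Pi_{j-1}\Delta_j\Pi_{j-1}'$. The increasing sequence
$\tr D_k$ is stochastically bounded by $\tr\Gamma$, so it has a finite limit
almost surely. In the inequality
\[
\tr(\Pi_k\Pi_k')\le\tr(D_{k+1}-D_k)\,\|\Delta_{k+1}^{-1}\|,
\]
the first factor on the right tends to zero and the second has a fixed
distribution. Thus $\Pi_k\to0$ in probability, and $(\theta_c,C_k,D_k)$
converges in distribution to $(\theta_c,B,\Gamma)$. Since $\theta_c$ is
independent of $(C_k,D_k)$, it is independent of $(B,\Gamma)$.
\end{pf}

The next lemma is the central step, because it produces subspaces that are
not coordinate subspaces. The device of conditioning on an off-diagonal block
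is taken from Massam and Weso{\l}owski (2006).

\begin{lemma}\label{lem:range}
Let $a,b,c$ be disjoint, with $a,b$ nonempty, and let $W$ split along $ac$
and $bc$. Let $Z$ be the block of $W^{abc}$ with rows $a$ and columns $b$.
Then, for almost every value $z$ of $Z$, the unconditional distribution of
$W$ splits along $\R^c+\range(z)$, where $\range(z)\subseteq\R^a$.
\end{lemma}

\begin{pf}
By marginalization and updating we may assume that $abc=[n]$ and that $W$ has
an exponential moment. It suffices to show that $W^{ac}$ splits along
$\R^c+\range(z)$.

By hypothesis $W^{ac}$ is independent of the rows $b$ of $W$, and $W^{bc}$ is
independent of the rows $a$. Each of these sets of rows determines $Z$.
Hence, for almost every $z$, conditioning on $Z=z$ preserves both
independence statements and leaves the distributions of $W^{ac}$ and of
$W^{bc}$ unchanged. Our claim concerns only the distribution of $W^{ac}$, so
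we may assume that $Z=z$ is constant.

After a change of basis in $\R^a$ we have $a=a_1a_2$ and
$\range(z)=\R^{a_1}$. Then $W_{a_2,b}=0$, and $z_1=W_{a_1,b}$ has full row
rank. The claim is trivial if $a_2$ is empty, and it is Lemma~\ref{lem:meet}
if $a_1$ is empty. Otherwise let $Y$ denote the rows $a_2$ of $W$, and let
$V=W^{a_1bc}$. The formula for a Schur complement and the equation
$W_{a_2,b}=0$ give the following.
\begin{itemize}
\item Apart from zero columns, $Y$ equals the rows $a_2$ of $W^{ac}$.
\item Apart from zero columns, the rows $b$ of $W$ equal the rows $b$ of $V$.
\item The rows $a_1$ of $V$ are a function of the rows $a$ of $W$.
\end{itemize}
Now write $V_{b,bc}=\xi+\eta$, where $\xi$ consists of the rows $b$ of
$W^{bc}$ and
\[
\eta=\bigl(z_1'V_{a_1,a_1}^{-1}z_1,\ \ z_1'V_{a_1,a_1}^{-1}V_{a_1,c}\bigr).
\]
Splitting along $ac$ makes $\xi+\eta$ independent of $Y$. Splitting along
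$bc$ makes $W^{bc}$, and hence $\xi$, independent of $(\eta,Y)$. The
characteristic functions therefore satisfy
\[
\varphi_\xi(s)\,\varphi_{\eta,Y}(s,t)
=\varphi_\xi(s)\,\varphi_\eta(s)\,\varphi_Y(t).
\]
Since $\xi$ has an exponential moment, $\varphi_\xi$ is real analytic, and so
it is nonzero on a dense set. By continuity, $\eta$ is independent of $Y$.
Thus $W^{bc}$, $\eta$ and $Y$ are mutually independent.

Because $z_1$ has a right inverse, $\eta$ determines $V_{a_1,a_1}$ and
$V_{a_1,c}$. Hence $(W^{bc},\eta)$ determines $V$, and with it $W^{a_1c}$. It
follows that $W^{a_1c}$ is independent of the rows $a_2$ of $W^{ac}$, which
is the claim.
\end{pf}

To pass from almost every $z$ to every $z$ of full rank, we show that
splitting is an algebraic condition on the subspace.

\begin{lemma}\label{lem:algebraic}
Fix $P$ and $0<k<n$. There is a set of polynomials in an $n\times k$ matrix
$N$ with the following property. For $N$ of rank $k$, $W$ splits along
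$L=\ker N'$ if and only if all these polynomials vanish at $N$.
\end{lemma}

\begin{pf}
By updating, assume that $W$ has an exponential moment. So does $K_L$, since
$0\le K_L\le W$. Put $\delta=|N'WN|>0$. The matrix
$\delta K_L=\delta W-WN\adj(N'WN)N'W$ is a polynomial in $(W,N)$. For every
monomial $f$, of degree $m$ say, and every monomial $g$, consider the
equation
\begin{equation}\label{eq:poly}
E[f(\delta K_L)g(WN)]\,E[\delta^m]=E[f(\delta K_L)]\,E[\delta^mg(WN)].
\end{equation}
It is polynomial in $N$. It holds if $K_L$ is independent of $WN$, because
$f(\delta K_L)=\delta^mf(K_L)$ and $\delta$ is a function of $WN$.

Conversely, assume all the equations (\ref{eq:poly}), and put
$c_f=E[f(\delta K_L)]/E[\delta^m]$. The signed measure
$D\mapsto E[\delta^m(f(K_L)-c_f)1_{\{WN\in D\}}]$ has an exponential moment
and all its moments are zero, so it vanishes. Hence $E[f(K_L)\mid WN]=c_f$
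for every $f$. All mixed moments of $K_L$ and $WN$ thus factorize. Given the
exponential moments, this implies independence.
\end{pf}

\begin{lemma}\label{lem:lines}
Let $W$ be nondegenerate and split along $A$ and $B$, where
$B\not\subseteq A$ and $|B|<|A|$. Then $W$ splits along $\R^{A\cap B}+\R u$
for every $u\in\R^A$.
\end{lemma}

\begin{pf}
Put $a=A\setminus B$, $b=B\setminus A$ and $c=A\cap B$, so that
$1\le|b|<|a|$. The matrix $Z$ of Lemma~\ref{lem:range} is a rational function
of $W$, and it takes every value as $W$ ranges over the cone. Consequently no
nonzero polynomial in $Z$ vanishes almost surely. This is our only use of
nondegeneracy.

Let $M(z)$ be the matrix whose columns are $e_i$, $i\in c$, and the columns
of $z$, regarded as vectors in $\R^n$. Fix $z_0$ of rank $|b|$, and let the
columns of $N_0$ be a basis of $\ker M(z_0)'$. With $M=M(z)$, define the
polynomials
\[
N(z)=\bigl(|M'M|\,I-M\adj(M'M)M'\bigr)N_0,\qquad
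q(z)=|M'M|\,|N(z)'N(z)|.
\]
Then $q(z_0)\ne0$. Whenever $q(z)\ne0$, the matrix $N(z)$ has full rank and
$\ker N(z)'=\R^c+\range(z)$. Let $p$ be any of the polynomials of
Lemma~\ref{lem:algebraic}. By Lemma~\ref{lem:range}, $q(Z)p(N(Z))=0$ almost
surely. This polynomial is therefore zero, and $p(N(z_0))=0$.

Thus $W$ splits along $\R^c+L$ for every $|b|$-dimensional subspace $L$ of
$\R^a$. Since $1\le|b|<|a|$, every subspace of $\R^a$ of dimension at most
one is a finite intersection of such subspaces. Lemma~\ref{lem:meet}
completes the proof.
\end{pf}

\subsection{Posterior Means}

Define a linear operator on symmetric matrices by
\[
\T_S(Y)=-\Cov_S\bigl(\tr(Y\Sigma),W\bigr).
\]
For the trace inner product, $\T_S$ is the adjoint of the derivative of
$S\mapsto E_S\Sigma$. Let $\Sym(L)$ be the span of the matrices $uu'$,
$u\in L$.

\begin{lemma}\label{lem:invariant}
If $W$ splits along $L$, then $\T_S$ maps $\Sym(L)$ into itself. If $L=\R^A$,
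its restriction is the operator $\T_{S_{AA}}$ associated with $W^A$. If
$L=\R u$, $u\neq0$, then $uu'$ is an eigenvector with eigenvalue
\[
\lambda_u(S)=E_S[u'\Sigma u]\;E_S[1/u'\Sigma u]-1 .
\]
This number is nonnegative, and it is zero exactly when $u'\Sigma u$ is
constant.
\end{lemma}

\begin{pf}
For $Y\in\Sym(L)$, the variable $\tr(Y\Sigma)$ is a function of $K_L$, so it
is independent of $R_L$ under $P_S$. Hence
$\T_S(Y)=-\Cov_S(\tr(Y\Sigma),K_L)\in\Sym(L)$. If $L=\R^A$, the distribution
of $W^A$ under $P_S$ is its distribution under $P$ reweighted by
$|W^A|e^{-\tr(S_{AA}W^A)}$. If $L=\R u$, then $K_L=uu'/u'\Sigma u$. The last
assertion is Jensen's inequality.
\end{pf}

The next lemma is a form of the theorem of Diaconis and Ylvisaker (1979) that
linear posterior expectations characterize conjugate priors. We prove the
version we need.

\begin{lemma}\label{lem:scalar}
Suppose that $\T_S$ is multiplication by a scalar $\lambda(S)$ for every $S$.
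If $n\ge2$, then $\lambda(S)$ does not depend on $S$. For any $n\ge1$, if
$\lambda(S)\equiv\lambda$, then either $\lambda=0$ and $W$ is constant, or
$\lambda\ne0$ and $W$ is Wishart with $\beta=1/\lambda-1$.
\end{lemma}

\begin{pf}
The derivative of $S\mapsto E_S\Sigma$ is $\lambda(S)$ times the identity.
Since the cone is convex, $E_S\Sigma_{ii}$ is a function of $s_{ii}$ alone,
and so is its derivative $\lambda(S)$. Taking $i=1,2$ proves the first claim.

If $\lambda$ is constant, then $E_{I+H}\Sigma=\Lambda+\lambda H$ with
$\Lambda=E_I\Sigma$. That is,
\[
\int(\Sigma-\Lambda-\lambda H)\,e^{-\tr(HW)}P_I(dW)=0
\]
for all small symmetric $H$. The left side is holomorphic for complex
symmetric $H$ with small real part, so it vanishes for all imaginary $H$.
Uniqueness of the Fourier transform gives, in the sense of distributions,
\[
\lambda\,\partial_YP_I=\tr\{Y(\Sigma-\Lambda)\}\,P_I
\]
for every symmetric direction $Y$. If $\lambda=0$, then $\Sigma=\Lambda$
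almost surely. Otherwise we use $\partial_Y\log|W|=\tr(Y\Sigma)$. It shows
that the measure $|W|^{-1/\lambda}e^{\tr(\Lambda W)/\lambda}P_I$ has zero
gradient on the open cone, and so is a multiple of Lebesgue measure there.
Hence $P$ has a density of the Wishart form with $\beta=1/\lambda-1$.
\end{pf}

An unknown mean is handled by adding a coordinate with index $0$. Put
\[
\Sigma_*=\begin{pmatrix}1&\mu'\\ \mu&\Sigma+\mu\mu'\end{pmatrix},\qquad
W_*=\Sigma_*^{-1}=\begin{pmatrix}1+\mu'W\mu&-\mu'W\\-W\mu&W\end{pmatrix}.
\]
The block of $\Sigma_*$ indexed by $\{0\}\cup A$ is equivalent to
$(\mu_1,W^A)$. The remaining rows of $W_*$ are equivalent to
$(W_{12}'\mu_1+W_{22}\mu_2,W_{12},W_{22})$. Therefore $(\mu,W)$ splits along
$A$ if and only if $W_*$ splits along $\{0\}\cup A$.

\begin{lemma}\label{lem:mu}
Let $n\ge2$. Each of the following conditions implies (\ref{eq:mean}).
\begin{itemize}
\item[\rm(a)] $W_*$ splits along $\R e_0+\R u$ for every $u\in\R^n$ with at
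most two nonzero coordinates.
\item[\rm(b)] $W$ is constant and irreducible, and $W_*$ splits along
$\{0,i\}$ for every $i\in[n]$.
\end{itemize}
Conversely, if (\ref{eq:mean}) holds and $W$ splits along $A$, then $(\mu,W)$
splits along $A$.
\end{lemma}

\begin{pf}
Update the distribution of $W_*$ with the matrix
$\left(\begin{smallmatrix}1&h'\\h&S\end{smallmatrix}\right)$, where $(S,h)$
ranges over the convex set $S>hh'$. The weight is proportional to
$|W|\exp\{-\tr(SW)-\mu'W\mu+2h'W\mu\}$. Covariances below refer to this
updated distribution. If $W_*$ splits along $\R e_0+\R u$, then
Lemma~\ref{lem:invariant} with $Y=e_0u'+ue_0'$ gives
\[
\Cov(u'\mu,W)\in\R\,uu',\qquad \Cov(u'\mu,W\mu)\in\R\,u .
\]
In case (a), take $u=e_i$, $e_j$ and $e_i+e_j$. Linearity in $u$ yields
\begin{equation}\label{eq:covs}
\Cov(\mu_i,W)=0\ \text{ for all } i,\qquad \Cov(\mu,W\mu)=\gamma I
\end{equation}
for a scalar $\gamma=\gamma(S,h)$. In case (b) the first equation is trivial,
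and $D=W\Cov(\mu)$ is diagonal. Since $\Sigma D$ is symmetric,
$D_{ii}=D_{jj}$ whenever $\Sigma_{ij}\ne0$. Irreducibility then gives
(\ref{eq:covs}) again.

By (\ref{eq:covs}), the updated mean of $\mu_i$ depends on $h_i$ alone and
has derivative $2\gamma$. As $n\ge2$, $\gamma$ is constant, and the updated
mean of $\mu$ is $\nu_0+2\gamma h$ for a fixed $\nu_0$. For fixed $h$,
uniqueness of the Laplace transform in $S$ gives, under the original
distribution,
\[
E\bigl[(\mu-\nu_0-2\gamma h)\,e^{2h'W\mu-\mu'W\mu}\bigm|W\bigr]=0 .
\]
Almost surely this holds for all rational $h$, and then by continuity for all
$h$. With $t=2Wh$ it says that $\phi(t)=E[e^{t'\mu-\mu'W\mu}\mid W]$ satisfies
$\nabla\log\phi(t)=\nu_0+\gamma\Sigma t$. Hence $\gamma\ge0$, and the
conditional distribution of $\mu$, reweighted by $e^{-\mu'W\mu}$, is normal
with mean $\nu_0$ and covariance $\gamma\Sigma$. Removing the weight must
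leave a finite measure, so $2\gamma<1$. We obtain (\ref{eq:mean}) with
$\nu=\nu_0/(1-2\gamma)$ and $\kappa=\gamma/(1-2\gamma)$.

For the converse, (\ref{eq:mean}) makes $\mu_1$ and
$\mu_2+W_{22}^{-1}W_{12}'\mu_1$ independent given $W$. Their conditional
distributions depend only on $W^A$ and only on $(W_{12},W_{22})$,
respectively.
\end{pf}

\section{Characterization by Few Independence Statements}

We now identify the families of partitionings that characterize the Wishart
distribution. We then add an unknown mean, and finally specialize to the
smallest families and to complete DAG models.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $\F$ be a family of nonempty proper subsets of $[n]$.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\F$ satisfies {\rm(C1)} and {\rm(C2)}.
\item[\rm(b)] Every nondegenerate $W$ that splits along all members of $\F$
is Wishart.
\item[\rm(c)] Every $W$ with a positive real-analytic density that splits
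along all members of $\F$ is Wishart.
\end{itemize}
\end{theorem}

\begin{pf}
Clearly (b) implies (c). We show next that (a) implies (b). Call a subspace
or an index set {\em good} if $W$ splits along it. Lemmas~\ref{lem:meet}
and~\ref{lem:lines} give two rules.
\begin{itemize}
\item[(R1)] The intersection of two good subspaces is good.
\item[(R2)] If $A$ and $B$ are good, $B\not\subseteq A$ and $|B|<|A|$, then
$\R^{A\cap B}+\R u$ is good for every $u\in\R^A$.
\end{itemize}
Say that a set $C$ {\em branches} if $C\cup\{i\}$ is good for at least two
indices $i\notin C$. Such a set is good by (R1). In the situation of (R2) we
have $|A\setminus B|\ge2$, so $A\cap B$ branches.

{\em Step 1: some set branches.} Choose $A\in\F$ of largest size, and
$j\notin A$. Let $B$ be the intersection of the members of $\F$ that contain
$j$. By (C1) these members cover $[n]$, so there are at least two of them.
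Hence $|B|<|A|$. Also $B$ is good and $j\in B\setminus A$. Thus $A\cap B$
branches.

{\em Step 2: the empty set branches.} Let $C$ be a minimal branching set, and
suppose it is nonempty. By (C2) some $D\in\F$ is not comparable with $C$. We
reach a contradiction by showing that the smaller set $C\cap D$ branches.
If $|C|\ne|D|$, this follows from (R2). If
$|C\setminus D|=|D\setminus C|=1$, it follows because $C$ and $D$ are good.
In the remaining case $|C\setminus D|=|D\setminus C|\ge2$. Take a good set
$A=C\cup\{i\}$ with $i\notin C$. Then $D\not\subseteq A$ and $|D|<|A|$. By
(R2), $(A\cap D)\cup\{k\}$ is good for every $k\in C\setminus D$.
Intersecting with $C$ shows that $(C\cap D)\cup\{k\}$ is good for every such
$k$, as required.

{\em Step 3: every line in a coordinate plane is good.} Let $J$ be the set of
indices $j$ for which $\{j\}$ is good. It is nonempty by Step 2. Suppose that
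$A\in\F$ omits some $j\in J$. Then every line in $\R^A$ is good. This is
trivial if $|A|=1$, and otherwise it is (R2) with $B=\{j\}$. In particular
$A\subseteq J$. So $J$ is comparable with every member of $\F$, and (C2)
gives $J=[n]$. Now every $A\in\F$ omits an element of $J$, and all lines in
$\R^A$ are good. By (C1) these include all lines in every $\R^{\{i,j\}}$.

{\em Step 4: $W$ is Wishart.} Fix $S$ and $i\ne j$. By
Lemma~\ref{lem:invariant}, the four rank-one matrices in the identity
\[
(e_i+e_j)(e_i+e_j)'+(e_i-e_j)(e_i-e_j)'=2e_ie_i'+2e_je_j'
\]
are eigenvectors of $\T_S$. Any three of them are linearly independent.
Applying $\T_S-\lambda_{e_i}(S)$ to the identity therefore shows that the
four eigenvalues coincide. As $i$ and $j$ vary, these matrices span all
symmetric matrices. Hence $\T_S$ is scalar. Since $W$ is not constant, it is
Wishart by Lemma~\ref{lem:scalar}.

It remains to show that (c) fails when (a) fails. Suppose that no member of
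$\F$ contains both $i$ and $j$. Then $w_{ij}$ is an entry of $W_{12}$ or
$W_{22}$ in each of the given partitionings. Reweighting a Wishart density by
$2+\sin w_{ij}$ therefore preserves all the splittings.

Suppose instead that a nonempty proper set $C$ is comparable with every
$A\in\F$. Reweight a Wishart density by $|W^C|$, which is integrable because
$|W^C|\le|W_{CC}|$. If $A\supseteq C$, this weight is a function of
$\theta_A$. If $A\subset C$, it is $|W^A|$ times a function of
$\theta_{C\setminus A|A}$. Again all the splittings are preserved.

A ratio of two Wishart densities is proportional to $|W|^\beta e^{\tr(HW)}$
for some $\beta$ and $H$. The first weight is not of this form, because its
logarithm is bounded and not constant. Nor is the second, which equals
$\prod_{i\in C}w_{ii}$ on diagonal matrices. In both cases we have a positive
analytic density that is not Wishart.
\end{pf}

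The implication from (c) to (b) extends every characterization by statements
of the form (\ref{eq:split}) from smooth positive densities to all
nondegenerate distributions. The same families serve when the mean is
unknown, with no assumption on the distribution of $\mu$.

\begin{theorem}\label{thm:pair}
Let $n\ge3$, let $\F$ satisfy {\rm(C1)} and {\rm(C2)}, and let $W$ be
nondegenerate. Then $(\mu,W)$ splits along all members of $\F$ if and only if
$W$ is Wishart and (\ref{eq:mean}) holds. Unless $\mu$ is constant, this says
that $(\mu,W)$ is normal-Wishart. If $\F$ violates {\rm(C1)} or {\rm(C2)},
then some positive analytic density for $(\mu,W)$ that is not normal-Wishart
splits along all members of $\F$.
\end{theorem}

\begin{pf}
Suppose that $(\mu,W)$ splits along the members of $\F$. Then so does $W$,
which is Wishart by Theorem~\ref{thm:main}. Now call $L\subseteq\R^n$ good if
$W_*$ splits along $\R e_0+L$. Rule (R1) holds by Lemma~\ref{lem:meet}.

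For (R2), apply the proof of Lemma~\ref{lem:lines} to $W_*$ and the sets
$\{0\}\cup A$ and $\{0\}\cup B$. Deleting row and column $0$ from
$W_*^{\{0\}\cup A\cup B}$ leaves $W^{A\cup B}$. So the matrix $Z$ is the same
for $W_*$ as for $W$, and no nonzero polynomial in $Z$ vanishes almost
surely. This is all that the proof requires.

Steps 1--3 above use only (R1), (R2), (C1) and (C2). They give condition (a)
of Lemma~\ref{lem:mu}, and hence (\ref{eq:mean}). The other two assertions
follow from the converse part of Lemma~\ref{lem:mu}, applied to a Wishart
matrix and, with $\kappa=1$, to the counterexamples of
Theorem~\ref{thm:main}.
\end{pf}

\begin{corollary}\label{cor:three}
Let $n\ge3$, and consider priors under which $W$ is nondegenerate and $\mu$
is not constant.
\begin{itemize}
\item[\rm(a)] Splitting along three sets characterizes the Wishart
distribution of $W$, or the normal-Wishart distribution of $(\mu,W)$, if and
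only if the complements of the sets partition $[n]$. Two sets never suffice.
\item[\rm(b)] Global parameter independence for a collection of orderings
characterizes these distributions if and only if at least three different
variables occur in the last position, and no nonempty proper set is an
initial segment of all the orderings.
\end{itemize}
In particular, the orderings $(1,\ldots,n)$, $(2,\ldots,n,1)$ and
$(3,\ldots,n,1,2)$ suffice, and no two orderings do.
\end{corollary}

\begin{pf}
Condition (C1) says that no two indices together meet all the complements of
the members of $\F$. This is impossible for two sets. For three sets it means
that the complements are pairwise disjoint. The three sets are then pairwise
incomparable and cover $[n]$, so a proper subset is comparable with all of
them exactly when it lies in their intersection. Thus (C2) says that the
complements cover $[n]$. This proves (a).

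For (b), let $\F$ consist of the nonempty proper initial segments of the
orderings. A pair is contained in a member of $\F$ exactly when some ordering
ends outside the pair. A set is comparable with all initial segments of an
ordering exactly when it is one of them.
\end{pf}

\section{Characterization of Arbitrary Priors}

We now drop nondegeneracy and require splitting along every set. One more
lemma is needed. It is a moment form of the argument for the scalar
Matsumoto--Yor property (Letac and Weso{\l}owski, 2000; Weso{\l}owski, 2002).

\begin{lemma}\label{lem:two}
If $W$ splits along the lines $\R u$ and $\R v$, and $P(u'\Sigma v\ne0)>0$,
then $\lambda_u(S)=\lambda_v(S)$ for every $S$.
\end{lemma}

\begin{pf}
We may assume that the lines are distinct. Work under $P_S$, and change basis
so that $u=e_1$ and $v=e_2$. Write
\begin{equation}\label{eq:UV}
W^{\{1,2\}}=\begin{pmatrix}p&z\\z&q\end{pmatrix},\qquad
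U=\frac1{\Sigma_{11}}=p-\frac{z^2}q,\qquad
V=\frac1{\Sigma_{22}}=q-\frac{z^2}p .
\end{equation}
Then $U$ is independent of $(q,z)$, $V$ is independent of $(p,z)$, and
$Uq=Vp$. The variables $p,q,U,V$ and their reciprocals are integrable. Put
$x=E[1/q\mid z]$ and $y=E[1/p\mid z]$. Taking conditional expectations in
$Uq=Vp$ and in its reciprocal gives
\[
EU\,(EV+z^2y)=EV\,(EU+z^2x),\qquad x\,E[1/U]=y\,E[1/V].
\]
For $z\ne0$ the first equation reads $y\,EU=x\,EV$. Multiplying it by the
second and canceling $xy>0$ yields $EU\,E[1/U]=EV\,E[1/V]$.
\end{pf}

\begin{theorem}\label{thm:all}
Let $W$ be any random positive-definite matrix of order $n\ge2$. The
following are equivalent.
\begin{itemize}
\item[\rm(a)] $W$ splits along every set of size $n-1$.
\item[\rm(b)] $W$ splits along every set.
\item[\rm(c)] For a fixed partition of $[n]$, $W$ is block diagonal with
mutually independent blocks, each of one of the following types:
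\begin{itemize}
\item[\rm(i)] order one, with any distribution;
\item[\rm(ii)] order two, with an inverse whose diagonal is constant;
\item[\rm(iii)] order two, with a distribution on the cone of the form
\[
(w_{11}w_{22}-w_{12}^2)^{\beta}e^{-t_1w_{11}-t_2w_{22}}\,
dw_{11}\,dw_{22}\,H(dw_{12}),
\]
where $\beta>-1$, $t_1,t_2>0$, and $H$ is a measure on $\R$;
\item[\rm(iv)] order at least three, and Wishart or constant.
\end{itemize}
\end{itemize}
\end{theorem}

For absolutely continuous $H$, type (iii) is the bivariate family found by
Geiger and Heckerman (1998, 2002).

\medskip
\begin{pf}
Lemma~\ref{lem:meet} shows that (a) and (b) are equivalent. Each of the four
types splits along every set. For type (ii) the Schur complements are
constant, and for type (iii) the substitution $w_{11}=U+w_{12}^2/w_{22}$, or
its mirror image, factorizes the measure. Schur complements of a block
diagonal matrix are computed block by block, so (c) implies (b).

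Assume (b). Join $i$ and $j$ by an edge if $P(\Sigma_{ij}\ne0)>0$. Then $W$
is block diagonal with respect to the connected components of this graph.
Splitting along a component makes its block independent of all the others
jointly, and each block inherits (b). We may therefore assume that the graph
is connected and that $n\ge2$.

By Lemma~\ref{lem:two}, the numbers $\lambda_{e_i}(S)$ have a common value
$\lambda(S)$. Every other line $\R u$ along which $W$ splits has the same
eigenvalue, since $P(e_i'\Sigma u\ne0)>0$ for some $i$. By
Lemma~\ref{lem:invariant} there are two cases. Either $\lambda\equiv0$ and
all $\Sigma_{ii}$ are constant, or $\lambda(S)>0$ for every $S$.

{\em The case $n=2$.} If $\lambda\equiv0$ we have type (ii). Otherwise note
that $\lambda(S)$ is a function of $s_{11}$ alone and also of $s_{22}$ alone,
so it is constant. Apply Lemma~\ref{lem:scalar} to the variables $U$ and $V$
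of (\ref{eq:UV}). They have densities $f_U(x)\propto x^\beta e^{-t_1x}$ and
$f_V(x)\propto x^\beta e^{-t_2x}$ with the same $\beta$. Given $z$, the
variable $q=V+z^2/p$ has a density $g$, and so $(p,q)$ has the density
$g(q)f_U(p-z^2/q)$. Its ratio to $(pq-z^2)^\beta e^{-t_1p-t_2q}$ is a
function of $q$ alone on the region $\{p,q>0,\ pq>z^2\}$. By symmetry it is
almost everywhere a function of $p$ alone. Any two parallel sections of the
region share a half-line, so the ratio is almost everywhere constant.
Integrating over $z$ gives type (iii).

{\em The case $n\ge3$.} Call a pair $\{i,j\}$ {\em rigid} if, for every $S$,
$\T_S$ acts on $\Sym(\R^{\{i,j\}})$ as the scalar $\lambda(S)$. By
Lemmas~\ref{lem:invariant} and~\ref{lem:scalar}, $W^{\{i,j\}}$ is then
constant if $\lambda\equiv0$, and Wishart otherwise. For distinct $i,j,k$ and
$K=W^{\{i,j,k\}}$ we have
\begin{equation}\label{eq:rigid}
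P(K_{ik}K_{jk}\ne0)>0\quad\Longrightarrow\quad\{i,j\}\text{ is rigid}.
\end{equation}
Indeed, apply Lemma~\ref{lem:range} with $a=\{i,j\}$, $b=\{k\}$ and
$c=\emptyset$. It gives $u\in\R^{\{i,j\}}$ with $u_iu_j\ne0$ such that $W$
splits along $\R u$. The eigenvectors $e_ie_i'$, $e_je_j'$ and $uu'$ span
$\Sym(\R^{\{i,j\}})$.

We claim that every edge is rigid. Label the edge $\{1,2\}$, let $3$ be
another index adjacent to $1$ or $2$, and put $K=W^{\{1,2,3\}}$. By
(\ref{eq:rigid}) we may assume that $K_{13}K_{23}=0$ almost surely. By
adjacency, $(K_{13},K_{23})$ is not almost surely zero. So, after exchanging
$1$ and $2$ if necessary, the event $F=\{K_{13}\ne0,\ K_{23}=0\}$ has positive
probability. Now $K_{12}=K_{12}-K_{13}K_{23}/K_{33}$ is the off-diagonal entry
of $W^{\{1,2\}}$. It is independent of $F$, and it is nonzero with positive
probability. Hence $P(K_{12}K_{13}\ne0)>0$, and $\{2,3\}$ is rigid.

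Suppose that $\lambda>0$. Then $K_{23}=(W^{\{2,3\}})_{23}+K_{12}K_{13}/K_{11}$
is a sum of two independent terms, the first of which has a density. This
contradicts $P(F)>0$. Therefore $\lambda\equiv0$, and $\Sigma_{23}$ is
constant. Since $K$ inverts the corresponding block of $\Sigma$, on $F$ we
have $\Sigma_{12}=-\Sigma_{23}K_{33}/K_{13}$. Both $F$ and the right side are
determined by the third row of $K$, which is independent of $\Sigma_{12}$.
So $\Sigma_{12}$ is constant. Then $W^{\{1,2\}}$ is constant and $\T_S$
vanishes on $\Sym(\R^{\{1,2\}})$. This proves the claim.

If $\lambda\equiv0$, every entry of $\Sigma$ is now known to be constant.
Suppose that $\lambda>0$, let $\{1,3\}$ and $\{2,3\}$ be edges, and put
$K=W^{\{1,2,3\}}$. Then
\[
-K_{22}\Sigma_{12}=K_{12}\Sigma_{11}+K_{23}\Sigma_{13}.
\]
The vector $(K_{12},K_{23})$ is nonzero with positive probability. It is
independent of $(\Sigma_{11},\Sigma_{13})$, which has a density because
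$\{1,3\}$ is rigid. So $\{1,2\}$ is also an edge. The graph is connected, and
hence it is complete. All pairs are thus rigid, $\T_S$ is scalar, and $W$ is
Wishart by Lemma~\ref{lem:scalar}.
\end{pf}

\begin{corollary}\label{cor:all}
Let $n\ge3$, and let $(\mu,W)$ have any distribution under which $W$ is
irreducible. Global parameter independence holds for every complete Gaussian
DAG model if and only if $W$ is Wishart or constant and (\ref{eq:mean}) holds.
\end{corollary}

\begin{pf}
Assume global parameter independence. By Theorem~\ref{thm:all}, $W$ is
Wishart or constant. In the first case (\ref{eq:mean}) follows from
Theorem~\ref{thm:pair}, and in the second from Lemma~\ref{lem:mu}(b). The
converse is the last assertion of Lemma~\ref{lem:mu}.
\end{pf}

The three distributions characterized by Geiger and Heckerman appear here as
cases of one statement. The Wishart case is $\kappa=0$, the normal case is
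that of constant $W$, and the remaining case is the normal-Wishart. The
normal case by itself also follows from Courtade (2024, Theorem 1).

\section{Discussion}

One might try to avoid the normal-Wishart prior by giving up densities, or by
requiring global parameter independence for only a few orderings. Our results
show how little either step gains. For example, when $n\ge3$ and all
orderings are used, an irreducible prior cannot give the event $w_{ij}=0$ a
probability strictly between zero and one. For nondegenerate priors, a
collection of orderings admits other solutions only if the orderings share a
proper initial segment or end in at most two different variables.

In Theorem~\ref{thm:main}, nondegeneracy cannot be replaced by
irreducibility. Write a complex Wishart matrix of order three as a real
matrix of order six. This representation respects Schur complements, so the
real matrix splits along the three sets obtained by deleting one complex
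coordinate. It is irreducible, but it lies in a proper linear subspace and is
neither real Wishart nor constant. We have not classified the degenerate
solutions for a general family $\F$.

Finally, the obstruction behind (C1) bears on the suggestion of Geiger and
Heckerman (1999) that global parameter independence alone characterizes the
Dirichlet distribution when $n\ge3$. For binary variables let
$\psi=\sum_x(-1)^{x_1+\cdots+x_n}\log p(x)$. The sum is unchanged when $p(x)$
is replaced by the conditional probability of any one $x_i$ given the rest.
So in every ordering $\psi$ is a function of the last local distribution, and
reweighting a Dirichlet density by $2+\sin\psi$ preserves global parameter
independence. This is simply the $n$-variable form of the known two-variable
counterexample (Geiger and Heckerman, 1997). The Gaussian case differs
because all its interactions are pairwise, and for $n\ge3$ every pair lies in
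a proper margin.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}

\item Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized
autoregressive processes. {\em Annals of Probability}, 20:1714--1730.

\item Courtade, T. A. (2024). Rigid characterizations of probability measures
through independence, with applications. arXiv:2403.06615.

\item Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the
statistical analysis of decomposable graphical models. {\em Annals of
Statistics}, 21:1272--1317.

\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential
families. {\em Annals of Statistics}, 7:269--281.

\item Geiger, D. and Heckerman, D. (1997). A characterization of the
Dirichlet distribution through global and local parameter independence.
{\em Annals of Statistics}, 25:1344--1369.

\item Geiger, D. and Heckerman, D. (1998). A characterization of the
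bivariate Wishart distribution. {\em Probability and Mathematical
Statistics}, 18:119--131.

\item Geiger, D. and Heckerman, D. (1999, 2002). Parameter priors for
directed acyclic graphical models and the characterization of several
probability distributions. {\em Proceedings of the Fifteenth Conference on
Uncertainty in Artificial Intelligence}, arXiv:1301.6697. Full version in
{\em Annals of Statistics}, 30:1412--1440, arXiv:2105.03248.

\item Ko{\l}odziejek, B. (2017). The Matsumoto--Yor property and its converse
on symmetric cones. {\em Journal of Theoretical Probability}, 30,
arXiv:1409.5256.

\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for
the product of GIG and gamma laws. {\em Annals of Probability},
28:1371--1383.

\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto--Yor property
and the structure of the Wishart distribution. {\em Journal of Multivariate
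Analysis}, 97:103--123.

\item Spiegelhalter, D. J. and Lauritzen, S. L. (1990). Sequential updating
of conditional probabilities on directed graphical structures.
{\em Networks}, 20:579--605.

\item Vervaat, W. (1979). On a stochastic difference equation and a
representation of non-negative infinitely divisible random variables.
{\em Advances in Applied Probability}, 11:750--783.

\item Weso{\l}owski, J. (2002). The Matsumoto--Yor independence property for
GIG and gamma laws, revisited. {\em Mathematical Proceedings of the Cambridge
Philosophical Society}, 133:153--161.

\end{list}

\end{document}
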